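# Selling Data to Buyers with Private Scaling Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a seller who produces non-rival data at linear cost for $n$ independent, risk-neutral buyers with known priors. In the model of Li et al. (2026), all buyers share one public scaling exponent. Here each valuation is a sum of $k$ power laws whose coefficients and exponents are all private and arbitrarily correlated, with exponents in a fixed interval $[a,b]\subset(0,1)$. We prove that the better of two online mechanisms earns a fraction of the optimal offline profit that depends only on $a$, $b$ and $k$. One mechanism sells data to order at twice its cost. The other produces a single dataset and sells lotteries over $2k$ sizes of it; for one power law, these are the whole dataset and half of it. The number $2k$ cannot be reduced, even if the sizes shown to a buyer adapt to earlier sales. We also determine the cost of forgoing lotteries. For $k=1$, the best deterministic dominant-strategy mechanism loses a worst-case factor of $\Theta\big((\log n/\log\log n)^{1/(3(1-b))}\big)$. The loss is constant if each coefficient is independent of its exponent and has a single-peaked revenue curve.

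## 1. Introduction

The return to training data often follows a power law (Kaplan et al., 2020; Hoffmann et al., 2022). Li et al. (2026) built a theory of data markets on this observation. Their buyer values $x$ units at $vx^\alpha$, and their seller pays once to produce a dataset that she can then share freely. They show that the optimal mechanism gives every served buyer the same dataset, and that a simple online mechanism earns a constant fraction of its profit.

These results assume that $\alpha$ is public and common to all buyers. Measured exponents vary across tasks (Hestness et al., 2017), and a buyer who has run pilot experiments knows hers better than the seller does. Li et al. list private exponents as an open direction. The difficulty is that types become multidimensional, so Myerson's characterization no longer applies. The functions $x^\alpha$ also span an infinite-dimensional space, so a seller can screen buyers with lotteries over a continuum of sizes. How many versions of her dataset does she actually need?

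We answer this question for valuations that are sums of $k$ power laws, as for a buyer who trains on $k$ tasks. Buyers are independent, and the exponents lie in $[a,b]\subset(0,1)$. The joint distribution of a buyer's $2k$ parameters is otherwise arbitrary.

Our main result is a constant-factor approximation to the optimal offline Bayesian mechanism (Theorem 3.3). The seller either sells to order at a fixed markup, or produces a stock $D$ and offers lotteries over the sizes $D,D/2,\dots,D/2^{2k-1}$. Both mechanisms work online in any arrival order. The main step is a simulation theorem: a menu over arbitrary sizes, subject to a moment bound, can be replaced by a menu over these $2k$ sizes that preserves a fixed fraction of every type's payment.

Next, we show that $2k$ is the exact threshold (Theorem 3.4). On some instances, selling to order and every mechanism that offers each buyer at most $2k-1$ sizes lose a power of $\log n$.

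Lastly, we study deterministic dominant-strategy mechanisms. The better of selling to order and posting prices for one common dataset is within a constant of the best of them (Theorem 4.1). For $k=1$ we find their worst-case loss against the optimum up to a constant factor, and for general $k$ we find its exponent (Theorem 4.2). For $k=1$ the worst case already occurs when $v$ and $\alpha$ are independent. If in addition $v$ has a single-peaked revenue curve, the loss is constant (Theorem 4.3).

### 1.1. Related Work

**Data markets.** The closest work is Li et al. (2026). We adopt their production model and their idea of pairing advance production with production on demand. Their offline theorem extends to valuations $v_ih_i(x)$, but the shapes $h_i$ remain public. Chen et al. (2024) learn deterministic price curves for a fixed dataset and finitely many buyer types. Chaudhury et al. (2026) study nonlinear pricing for budgeted buyers with linear valuations. Huang et al. (2026) screen a buyer whose type is the information she already holds, and Bergemann et al. (2022) ask when selling complete information is approximately optimal.

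**Versioning.** Deneckere & McAfee (1996) and Haghpanah & Hartline (2021) study when it pays to offer inferior versions of a good. Devanur et al. (2020) treat buyers with a private value and a private demand cap, and Chawla et al. (2022) price ordered items. To our knowledge, no earlier work determines how many versions are needed under private scaling laws.

**Lotteries.** With correlated values, lotteries can be unboundedly better than deterministic prices (Briest et al., 2015; Hart & Nisan, 2019). We use the gap sequences of Hart and Nisan and the converse argument of Psomas et al. (2022). Our hard instances adapt the layered constructions in this literature.

**Techniques.** Our offline bound resembles ex-ante relaxations (Alaei, 2014) and core–tail decompositions (Li & Yao, 2013; Babaioff et al., 2014). It uses the principle that few independent agents can influence a collective decision (Mailath & Postlewaite, 1990; Al-Najjar & Smorodinsky, 2000). The simulation uses the one-sided Hermite interpolation behind Gauss quadrature (Karlin & Studden, 1966). Adding a convex reward to strengthen incentives appears in Fiat et al. (2013). Profit guarantees for constant markups appear in Bergemann et al. (2023).

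## 2. Offline Mechanisms with Private Exponents

Fix $0<a<b<1$ and an integer $k\ge1$. A type is a vector $t=(v_1,\alpha_1,\dots,v_k,\alpha_k)$ with $v_j\ge0$ and $\alpha_j\in[a,b]$. Its valuation is

$$V_t(x)=\sum_{j=1}^k v_jx^{\alpha_j}.$$

The types $t_1,\dots,t_n$ of the buyers are drawn independently from known distributions. Utilities are quasi-linear, and buyers are risk-neutral. Allocating sizes $x_1,\dots,x_n$ costs the seller $c\max_ix_i$, where $c>0$. We write

$$p=\frac1{1-b},\qquad \gamma=\frac{1+b}2,\qquad K=1+\lceil\log_2(24n)\rceil .$$

The letter $C$ and asymptotic notation hide constants that depend only on $a,b,k$.

**Incentive compatibility and individual rationality.** A *rule* for one buyer assigns to each type $t$ a random size $x(t)$ and an expected payment $T(t)$. It is *truthful on* a set $E$ if, for all $t,t'\in E$,

$$\mathbb E\,V_t(x(t))-T(t)\ \ge\ \max\{0,\ \mathbb E\,V_t(x(t'))-T(t')\}.$$

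A mechanism is Bayesian incentive compatible (BIC) and interim individually rational if every buyer's interim rule $(x_i,T_i)$ is truthful on her type set.

**Seller's objective.** The profit of a mechanism is

$$\mathrm{Prof}=\mathbb E\Big[\sum_iT_i(t_i)-c\max_ix_i\Big].$$

Let $\mathrm{OPT}$ be its supremum over all randomized, BIC, interim individually rational mechanisms with finite expected cost. Define the stand-alone surplus by

$$S_t(\pi)=\max_{x\ge0}\{V_t(x)-\pi x\},\qquad \mathrm{SA}=\sum_i\mathbb E\,S_{t_i}(c).$$

We assume $\mathrm{SA}<\infty$. Otherwise selling to order already earns infinite profit (Lemma 3.1).

**Structure of offline mechanisms.** Production may depend on all reports, which couples the buyers. The next result removes this coupling at a cost of $O(\mathrm{SA})$.

**Proposition 2.1.** *Consider a mechanism as above with $\bar D=\mathbb E\max_ix_i>0$, and put $w(t)=V_t(\bar D)$. There are sets $E_i$ of types such that every $t\in E_i$ satisfies*

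$$T_i(t)>0,\qquad \mathbb E\,(x_i(t)/\bar D)^\gamma\le2,\qquad \frac{c\bar D}{12n}\le w(t)\le2c\bar D. \tag{1}$$

*Moreover, with $\rho_i=\mathbb E[T_i(t_i)\mathbf 1_{E_i}(t_i)]$ and $C_0=(16p)^{p-1}+6$,*

$$\mathrm{Prof}\le\sum_i\rho_i-\frac{c\bar D}2+C_0\,\mathrm{SA}. \tag{2}$$

The proof, in Appendix A, shows that in expectation only $O(1)$ buyers have types that substantially raise production.

## 3. Online Data Production with $2k$ Dataset Sizes

### 3.1. Model and Preliminaries

Buyers now arrive one at a time, and each must be served before the next appears. We use two mechanisms. In both, a buyer chooses from a menu that does not depend on other reports, and ties favor the seller. Truthful choice is therefore a dominant strategy, in expectation over the buyer's own lottery.

**Commissions.** Each buyer may order any quantity at unit price $2c$, and the seller produces whatever she lacks. Let $\mathrm{COMM}$ be the expected profit.

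**Lemma 3.1.** $a2^{-p}\,\mathrm{SA}\le\mathrm{COMM}\le2\,\mathrm{SA}$.

**Stock menus.** The seller produces a stock $D$ in advance. Each buyer is offered a personal menu of priced lotteries over

$$D,\ D/2,\ \dots,\ D/2^{2k-1}$$

and the empty dataset. Let $\mathrm{MENU}$ be the supremum of the profit over $D$ and the menus. For a given $D$ and a finitely supported prior, a buyer's best menu solves a linear program with $2k+1$ variables per type.

### 3.2. Simulating an Arbitrary Menu

Define

$$H=\sup_{x>0,\ \alpha\in[a,b]}\frac{(2|\log_2x|+4k)^{2k}\,x^\alpha}{1+x^\gamma},\qquad Q=4k\,16^kH.$$

Both constants are finite because $0<a$ and $b<\gamma$.

**Theorem 3.2** (Simulation). *Let $(x,T)$ be truthful on $E$, and suppose that $\mathbb E\,(x(t)/D)^\gamma\le M$ for every $t\in E$. Then some rule that is truthful on $E$ uses only the sizes $0,D,D/2,\dots,D/2^{2k-1}$ and charges every $t\in E$ exactly*

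$$\frac{T(t)}{Q(1+M)}.$$

To see the idea, take $k=1$ and put $y=2^{-\alpha}$. Relative to the value of the stock, the value of a lottery is a smooth function of $y$. For lotteries over $D$ and $D/2$ this function is affine.

Add the same multiple of $y^2$ to the function of every lottery in the menu. This changes no buyer's ranking of the options, and it makes all the functions convex. Now replace each function by its tangent line at the type for which the option was intended. That type's value is unchanged, and every other type's value can only fall. A common shift and a rescaling turn the coefficients of the tangent lines into probabilities. For general $k$, Hermite interpolants take the place of tangent lines (Appendix B.2).

### 3.3. Constant-Factor Approximation

**Theorem 3.3.** *For every $n$ and all independent priors on sums of $k$ power laws with exponents in $[a,b]$,*

$$\mathrm{OPT}\ \le\ (6Q)^{2p}\,\mathrm{MENU}+\frac{2^pC_0}{a}\,\mathrm{COMM}.$$

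*In particular, the better of the two online mechanisms earns a fraction of $\mathrm{OPT}$ that depends only on $a,b,k$.*

The simulation loses a constant fraction of revenue, which could wipe out the profit. We compensate by shrinking the stock: cost falls linearly, while revenue falls more slowly. The proof is in Appendix B.3. Some production on demand is unavoidable, even with a public exponent (Li et al., 2026, Theorem 3.3).

### 3.4. Suboptimality of Fewer Sizes

Call a mechanism an *$s$-size mechanism* if each buyer $i$ has a signal $Y_i$, independent of $t_i$, such that conditional on $Y_i$ her rule is truthful and uses at most $s$ positive sizes. The class includes:

- BIC mechanisms with $s$ sizes per buyer fixed in advance ($Y_i$ is trivial);
- online mechanisms that offer $s$ sizes depending on earlier sales ($Y_i$ is the history);
- dominant-strategy mechanisms that offer $s$ sizes depending on all other reports ($Y_i=t_{-i}$).

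Put $\kappa(s)=(s-1)/(s+1)$.

**Theorem 3.4.** *Let $1\le s<2k$ and $\varepsilon>0$. For all large $n$, there is an instance with $n$ i.i.d. buyers on which commissions and every $s$-size mechanism earn at most*

$$\mathrm{OPT}\big/(\log n)^{\,p(\kappa(2k)-\kappa(s))-\varepsilon}.$$

Since $\kappa$ is strictly increasing, Theorem 3.3 fails with $2k-1$ sizes, however they are chosen. The number of sizes required equals the number of private parameters.

## 4. Profit Maximization without Lotteries

### 4.1. The Deterministic Benchmark

Let $\mathrm{DET}$ be the supremum of the profit over deterministic, dominant-strategy incentive compatible, ex-post individually rational offline mechanisms. A simple mechanism of this kind produces one dataset and posts a personal price for it to each buyer. Its best profit is

$$\mathrm{POST}=\sup_{D\ge0}\Big\{\sum_i\beta_i(D)-cD\Big\},\qquad \beta_i(D)=\sup_{u>0}u\Pr[V_{t_i}(D)\ge u].$$

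**Theorem 4.1.** *For all independent priors, $\mathrm{DET}\le C\max\{\mathrm{POST},\mathrm{COMM}\}$.*

Thus deterministic nonlinear tariffs, even combined with production that adapts to all reports, gain only a constant factor over these two mechanisms.

### 4.2. The Worst-Case Loss

**Theorem 4.2.** *For $k=1$, the supremum of $\mathrm{OPT}/\mathrm{DET}$ over instances with $n$ buyers is*

$$\Theta\!\left(\Big(\frac{\log n}{\log\log n}\Big)^{\frac1{3(1-b)}}\right)\qquad(n\to\infty).$$

*The lower bound holds for i.i.d. buyers whose $v$ and $\alpha$ are independent. For general $k$, the supremum is $(\log n)^{p\kappa(2k)+o(1)}$.*

The rate has three sources. Only $O(\log n)$ scales of value matter. Among buyers whose exponents lie in a window of width $\eta$, lotteries gain a revenue factor of order $(\eta\log n)^{1/3}$. Larger production then raises this gain to the power $1/(1-b)$, provided the exponents are within $O(1/\log\log n)$ of $b$.

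### 4.3. Constant-Factor Approximation for Single-Peaked Revenue

A random variable $\xi\ge0$ has *single-peaked revenue* if, for some $u^*>0$, the function $u\Pr[\xi\ge u]$ is non-decreasing on $(0,u^*]$ and non-increasing on $[u^*,\infty)$. This holds for every distribution that is regular in the sense of Myerson (1981) and has a monopoly price.

**Theorem 4.3.** *Let $k=1$. Suppose that each buyer has $v_i=\xi_ie^{\mu_i\alpha_i}$, where $\mu_i$ is a real constant and $\xi_i$ is independent of $\alpha_i$ and has single-peaked revenue. Then, for arbitrary distributions of the $\alpha_i$ on $[a,b]$,*

$$\mathrm{OPT}\le C\max\{\mathrm{POST},\mathrm{COMM}\}.$$

The case $\mu_i=0$ is independence of $v_i$ and $\alpha_i$. Allowing $\mu_i\neq0$ makes the hypothesis invariant under a change in the unit of data. The proofs for this section are in Appendix C.

## 5. Discussion and Future Work

Up to a constant factor, and apart from sales made to order, a seller facing $k$ private power laws needs one production run and $2k$ versions of its output. With a single power law, the second version can be worth an unbounded factor, but only through lotteries and only for priors outside the scope of Theorem 4.3.

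### 5.1. Modeling Choices and Limitations

- Priors are known and independent across buyers. Each buyer is risk-neutral, buys once, and cannot resell.
- The constants depend on $a$, $b$ and $k$. They are large, and we have not optimized them. Dependence on $b$ is necessary even with a public exponent (Li et al., 2026, Theorem 3.6).
- Theorem 3.3 bounds the number of dataset sizes. It does not bound the number of lotteries in a menu.

### 5.2. Future Directions

**Intermediate numbers of sizes.** We do not know whether the exponent in Theorem 3.4 is tight for $1<s<2k$.

**Other learning curves.** Curves that saturate or jump fall outside our model. It is open which of them admit an analogue of Theorem 3.2.

## Impact Statement

This work is theoretical. Its mechanisms maximize a seller's profit through personalized offers, and it gives no guarantee on buyer surplus.

# Appendix

We repeatedly use the fact that $V_t(\lambda x)$ lies between $\lambda^aV_t(x)$ and $\lambda^bV_t(x)$. Since $pb=p-1$, the substitution $x\mapsto N^px$ gives

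$$S_t(\pi/N)\le N^{p-1}S_t(\pi)\qquad(N\ge1). \tag{3}$$

A mechanism with $\bar D=0$ has non-positive profit, so we always assume $\bar D>0$.

## A. Missing Proofs in Section 2

### A.1. Proof of Proposition 2.1

*Proof.* Let $D=\max_ix_i$, $Z=(D/\bar D)^\gamma$ and $r=1/(1-\gamma)=2p$. Then $\|Z\|_{1/\gamma}=1$. Call $t_i$ *pivotal* if $\mathbb E[Z\mid t_i]>2$, and let $I_i$ be the indicator of this event. The $I_i$ are independent. Put $N=\sum_iI_i$, $N_{-i}=N-I_i$, $\mu=\mathbb EN$ and $\sigma=\|N\|_r$.

**Few buyers are pivotal.** By independence,

$$\sigma^r=\sum_i\mathbb EI_i\cdot\mathbb E(1+N_{-i})^{r-1}\le\mu(1+\sigma)^{r-1}.$$

Bernoulli's inequality then gives

$$\mu\ge(1+\sigma)\Big(1-\frac1{1+\sigma}\Big)^r\ge1+\sigma-r.$$

By the definition of pivotality and Hölder's inequality, $2\mu\le\mathbb E[ZN]\le\sigma$. Hence $\sigma\le2r-2$ and $\|1+N\|_r\le4p$.

**Payments of pivotal types.** When $N\ge1$, (3) gives

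$$V_{t_i}(D)\le\frac{cD}{4N}+(4N)^{p-1}S_{t_i}(c).$$

By individual rationality and independence, the expected payments of pivotal types total at most

$$\frac{c\bar D}4+4^{p-1}\sum_i\mathbb E[I_iS_{t_i}(c)]\cdot\mathbb E(1+N_{-i})^{p-1}\le\frac{c\bar D}4+(16p)^{p-1}\mathrm{SA}.$$

**Payments of other types.** A non-pivotal type $t$ has $\mathbb E(x_i(t)/\bar D)^\gamma\le2$. Since $V_t(x)\le w(t)(1+(x/\bar D)^\gamma)$, it pays at most $3w(t)$.

If $w(t)>2c\bar D$, then $S_t(c)\ge w(t)-c\bar D\ge w(t)/2$. Such types contribute at most $6\,\mathrm{SA}$. Types that pay at most $c\bar D/(4n)$ contribute at most $c\bar D/4$.

Let $E_i$ consist of the remaining non-pivotal types. They satisfy (1). Summing the contributions and subtracting the cost $c\bar D$ gives (2). ∎

## B. Missing Proofs in Section 3

### B.1. Proof of Lemma 3.1

*Proof.* A nonzero type orders the quantity $x$ with $V_t'(x)=2c$. By (3),

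$$cx=\tfrac12xV_t'(x)\ge\tfrac a2V_t(x)\ge\tfrac a2S_t(2c)\ge a2^{-p}S_t(c).$$

Also $S_t(c)\ge V_t(x)-cx\ge cx$. The seller's profit lies between $\sum_icx_i$ and $2\sum_icx_i$. ∎

### B.2. Proof of Theorem 3.2

*Proof.* Parametrize exponents by $y=2^{-\alpha}\in I=[2^{-b},2^{-a}]\subset[\frac12,1]$. For $t\in E$, define

$$F_t(y)=\mathbb E\,(x(t)/D)^\alpha .$$

For $X>0$ we have $X^\alpha=y^u$ with $u=-\log_2X$. For $0\le j\le2k$, the $j$th derivative of $y^u$ has absolute value at most $(2|u|+4k)^{2k}X^\alpha\le H(1+X^\gamma)$. By dominated convergence,

$$|F_t^{(j)}|\le\Lambda:=H(1+M)\quad\text{on }I,\qquad0\le j\le2k.$$

**A polynomial minorant.** Put $\tilde F_t(y)=F_t(y)+\Lambda y^{2k}$, so that $\tilde F_t^{(2k)}\ge0$. Let $y_1,\dots,y_k$ correspond to the exponents of $t$. Let $P_t$ be the polynomial of degree at most $2k-1$ that interpolates $\tilde F_t$ at $y_1,y_1,\dots,y_k,y_k$, counted with multiplicity. By the remainder formula for Hermite interpolation, each $y\in I$ has some $\xi\in I$ with

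$$\tilde F_t(y)-P_t(y)=\frac{\tilde F_t^{(2k)}(\xi)}{(2k)!}\prod_{j=1}^k(y-y_j)^2. \tag{4}$$

So $P_t\le\tilde F_t$ on $I$, with equality at $y_1,\dots,y_k$.

In the Newton form of $P_t$, the divided difference of order $j$ has absolute value at most $\Lambda\big(1+\binom{2k}j\big)\le4^k\Lambda$. It multiplies a product of $j$ factors $y-y_l$, whose coefficients have absolute sum at most $2^j$. Writing $P_t(y)=\sum_{r=0}^{2k-1}P_{t,r}y^r$, we obtain $|P_{t,r}|\le A:=16^k\Lambda$.

**The new rule.** For $0\le r\le 2k-1$, report $t$ receives size $2^{-r}D$ with probability

$$\frac{P_{t,r}+A}{4kA}\in\Big[0,\frac1{2k}\Big],$$

and it receives nothing otherwise. It pays $T(t)/(4kA)$. Note that $4kA=Q(1+M)$.

**Truthfulness.** Let the true type be $t'=(v'_j,\alpha'_j)_j\in E$, and put $w'_j=v'_jD^{\alpha'_j}$ and $y'_j=2^{-\alpha'_j}$. Then

$$V_{t'}(2^{-r}D)=\sum_jw'_j(y'_j)^r,\qquad \mathbb E\,V_{t'}(x(t))=\sum_jw'_jF_t(y'_j).$$

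By (4), her utility from reporting $t$, multiplied by $4kA$, is

$$\sum_jw'_jP_t(y'_j)+A\sum_{r=0}^{2k-1}V_{t'}(2^{-r}D)-T(t)\ \le\ \mathbb E\,V_{t'}(x(t))-T(t)+\Psi(t'),$$

where

$$\Psi(t')=\Lambda V_{t'}(2^{-2k}D)+A\sum_{r=0}^{2k-1}V_{t'}(2^{-r}D)\ge0.$$

Equality holds when $t=t'$, and $\Psi(t')$ does not depend on the report. Since the original rule is truthful on $E$, so is the new one. ∎

### B.3. Proof of Theorem 3.3

*Proof.* Apply Proposition 2.1 to any mechanism. Put $\lambda=(6Q)^{-2p}$, so that $\lambda^\gamma=6Q\lambda$, and produce the stock $D=\lambda\bar D$.

By (1), buyer $i$'s interim rule satisfies the hypothesis of Theorem 3.2 on $E_i$ with $M=2\lambda^{-\gamma}$. Since $1+M\le3\lambda^{-\gamma}$, the simulated rule charges each $t\in E_i$ at least $\lambda^\gamma T_i(t)/(3Q)=2\lambda T_i(t)$.

Offer buyer $i$ the closure of the set of simulated options, together with the option of buying nothing. This menu is compact and has non-negative prices. Each type in $E_i$ finds its own option optimal. Therefore

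$$\mathrm{MENU}\ge2\lambda\Big(\sum_i\rho_i-\frac{c\bar D}2\Big).$$

The theorem follows from (2) and Lemma 3.1. ∎

### B.4. Preparations for Theorem 3.4 and Section 4

We keep the notation of Proposition 2.1 and abbreviate $\beta_i=\beta_i(\bar D)$.

**Lemma B.1.** *If $G\ge1$ and $\rho_i\le G\beta_i$ for all $i$, then $\mathrm{Prof}\le(2G)^p\,\mathrm{POST}+C_0\,\mathrm{SA}$.*

*Proof.* Let $\lambda=(2G)^{-p}$. Then $\beta_i(\lambda\bar D)\ge\lambda^b\beta_i=2G\lambda\beta_i\ge2\lambda\rho_i$. So $\mathrm{POST}\ge2\lambda(\sum_i\rho_i-c\bar D/2)$, and (2) applies. ∎

The next lemma follows Psomas et al. (2022, Section 4).

**Lemma B.2.** *Let $(x,T)$ be truthful on $E$. Let $\omega>0$ be a function on $E$ such that $T/\omega$ is bounded above and $u\Pr[t\in E,\ \omega(t)\ge u]\le\beta$ for all $u$. Fix $u_0>0$. For an integer $j$, let class $j$ consist of the types with $2^ju_0<T\le2^{j+1}u_0$. Then each nonempty class has a representative $t^j$ such that, with $\delta_j=T(t^j)/(2\omega(t^j))$:*

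1. *class $j$ contributes at most $8\beta\delta_j$ to expected revenue;*
2. *$\omega(t^j)\delta_j\le\mathbb E\,V_{t^j}(x(t^j))$;*
3. *$\omega(t^j)\delta_j\le\mathbb E\,V_{t^j}(x(t^j))-\mathbb E\,V_{t^j}(x(t^l))$ for every nonempty class $l\le j-2$.*

*Proof.* The infimum of $\omega$ on the class is positive. Choose $t^j$ with $\omega(t^j)$ at most twice this infimum. The class has probability at most $2\beta/\omega(t^j)$, and its payments are at most $2T(t^j)$. This proves the first claim. The other two follow from truthfulness and $T(t^l)\le T(t^j)/2$. ∎

**Lemma B.3.** *Let $(x,T)$ be truthful on a set $E\subseteq E_i$, and suppose that $u\Pr[t_i\in E,\ w(t_i)\ge u]\le\beta$ for all $u$. Suppose also that*

$$\mathbb E\,V_{t'}(x(t))=\omega(t')f_t(\theta(t'))\qquad(t,t'\in E),$$

*where $0<\omega\le w$ and $\theta$ takes values in a convex set $\Theta\subseteq[0,\eta]^d$ with $\eta\le1$. Assume that each $f_t:\Theta\to[0,\Lambda]$ is $C^2$, with first partial derivatives and Hessian norm bounded by $\Lambda$. Then, for a constant $C_d$ depending only on $d$,*

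$$\mathbb E[T\mathbf 1_E]\le C_d\,\Lambda\beta\,\big(1+(\eta K)^{d/(d+2)}\big).$$

*Proof.* After multiplying $w$, $\omega$ and $\beta$ by $\Lambda$ and dividing each $f_t$ by $\Lambda$, we may assume $\Lambda=1$. Let $u_0=\inf_Ew$. Payments of at most $u_0$ contribute at most $u_0\Pr[E]\le\beta$. By (1), all other payments lie in $(u_0,2^Ku_0]$. Lemma B.2 thus yields at most $K$ representatives, and it suffices to bound $\sum\delta_j$ over the classes of one parity.

Write $f_j=f_{t^j}$ and $\theta_j=\theta(t^j)$. We group the representatives by a combination of position and slope, as in the approximation of convex bodies (Dudley, 1974). Put

$$\zeta_j=\nabla f_j(\theta_j)+2\theta_j/\eta\in[-1,3]^d.$$

Divide $[-1,3]^d$ into $J^d$ equal cubes. Fix one with center $\zeta$, and define

$$\Phi_j=f_j(\theta_j)+|\theta_j-\eta\zeta/2|^2/\eta .$$

Then $\delta_j\le\Phi_j\le1+3d$.

Suppose that $l<j$ have the chosen parity and that $\zeta_l,\zeta_j$ lie in this cube. With $\Delta=\theta_j-\theta_l$, Lemma B.2 and Taylor's theorem give

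$$f_j(\theta_j)\ge\delta_j+f_l(\theta_j)\ge\delta_j+f_l(\theta_l)+\nabla f_l(\theta_l)\cdot\Delta-|\Delta|^2/2.$$

Since $\eta\le1$, it follows that

$$\Phi_j-\Phi_l\ge\delta_j+(\zeta_l-\zeta)\cdot\Delta+\frac{|\Delta|^2}{2\eta}\ge\delta_j-\frac\eta2|\zeta_l-\zeta|^2\ge\delta_j-\frac{2d\eta}{J^2}.$$

Telescoping within each cube gives $\sum\delta_j\le(1+3d)J^d+2d\eta K/J^2$. Take $J=\lceil(\eta K)^{1/(d+2)}\rceil$. ∎

**Lemma B.4.** *Let $s\le2k$. Suppose that a rule is truthful on $E\subseteq E_i$, uses at most $s$ positive sizes, and satisfies $\mathbb E\max\{1,x(t)/\bar D\}^b\le\Lambda$ on $E$. Then $\mathbb E[T\mathbf 1_E]\le C\Lambda\beta_iK^{\kappa(s)}$.*

*Proof.* Let the sizes be $z_1,\dots,z_s$, and let $q_r(t)$ be the probability that $t$ receives $z_r$. Put

$$m_r=\max\{1,z_r/\bar D\}^b,\qquad\omega(t)=\frac1s\sum_r\frac{V_t(z_r)}{m_r}\le w(t),\qquad\theta_r(t)=\frac{V_t(z_r)}{s\,m_r\,\omega(t)}.$$

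Then $\theta(t)$ lies in the probability simplex, and $f_t(\theta)=s\sum_rq_r(t)m_r\theta_r$ is linear with coefficients in $[0,s\Lambda]$. Eliminate $\theta_s$ and apply Lemma B.3 with $d=s-1$ and $\eta=1$. ∎

**Conditional rules.** When we condition on a signal $Y_i$, we write $\tau(t)$ for the conditional payment and $X(t)$ for the conditional size divided by $\bar D$.

In bounding revenue from above, we may assume $\tau\ge0$ on $E_i$. Indeed, truthfulness implies that $m=\inf_{E_i}\tau$ is finite and that every type in $E_i$ has utility at least $-m$. If $m<0$, adding $-m$ to every payment therefore preserves truthfulness on $E_i$.

We also put $w^*=\sup_{E_i}w$ and fix a type $t^*\in E_i$ with $w(t^*)\ge w^*/2$. (If $E_i$ is empty, then $\rho_i=0$.)

**Lemma B.5.** *Every $s$-size mechanism with $s\le 2k$ has $\rho_i\le C\beta_iK^{\kappa(s)+4p^2(b-a)}$.*

*Proof.* Condition on $Y_i$. Let $g_t\le h_t\le Z_t$ be the moments of $\max\{1,X(t)\}$ of orders $a$, $b$ and $\gamma$. By (1), $Z_t$ has mean at most $3$ over $Y_i$.

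Any type $t'$ values the lottery of $t$ between $w(t')(g_t-1)$ and $w(t')h_t$. Hence $\tau(t)\le w(t)h_t$. Since $t^*$ does not prefer the option of $t$,

$$g_t\le2Z_{t^*}+\frac{2w(t)}{w^*}h_t. \tag{5}$$

Put $A=K^{4p^2(b-a)}$, and split $E_i$ into three groups.

*Types with $Z_t>K^{2p}$.* Here $h_t\le Z_t^{b/\gamma}\le Z_t/K$. By (1), $\mathbb E[w\mathbf 1_{E_i}]\le\beta_i(1+\ln 24n)\le K\beta_i$. Averaged over $Y_i$, this group pays at most $3\beta_i$.

*Other types with $w(t)>w^*/(4A)$.* The event $w>w^*/(4A)$ has probability at most $4A\beta_i/w^*$, and $\tau(t)\le w^*Z_t$. Averaged over $Y_i$, this group pays at most $12A\beta_i$.

*The remaining types.* Hölder's inequality and $\gamma-a\ge1/(2p)$ give

$$h_t\le g_t^{\frac{\gamma-b}{\gamma-a}}Z_t^{\frac{b-a}{\gamma-a}}\le Ag_t.$$

Now (5) yields $g_t\le4Z_{t^*}$, so $h_t\le4AZ_{t^*}$. By Lemma B.4, this group pays at most $CAZ_{t^*}\beta_iK^{\kappa(s)}$. Averaging over $Y_i$ completes the proof. ∎

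The last lemma builds the hard instances.

**Lemma B.6.** *Let $h_0,\dots,h_{N-1}$ be valuations with $h_j(1)=1$ and exponents in $[b',b]$, where $b'\ge\max\{a,b/2\}$. Suppose that the vectors $(h_j(2^{-1}),\dots,h_j(2^{-d}))$ lie in $m+[0,\eta]^d$, where $m\in[0,1]^d$ and $\eta\le1$, and that their pairwise squared distances are at least $8d\eta\delta$. Let $L$ be an integer with*

$$L\delta\le\tfrac14,\qquad G:=LN\delta\ge16,\qquad 2^{LN}\le n^{b/8}.$$

*Fix $D^*>0$ and put $c=nG/(8D^*)$. Let the buyers be i.i.d. with types indexed by $\iota=N\ell+j$, for $0\le\ell<L$ and $0\le j<N$. Type $\iota$ has valuation $2^\iota h_j(x/D^*)$ and probability proportional to $2^{-\iota}$. Then*

$$\mathrm{POST}\le(16/G)^{\frac1{1-b'}}\,\mathrm{OPT},\qquad\mathrm{SA}\le n^{-b/4}\,\mathrm{OPT}.$$

*Proof.* Write the $j$th vector as $m+z_j$. Produce $D^*$ and offer one option for each $\iota=N\ell+j$. It costs $\delta2^{\iota-1}$ and gives size $2^{-r}D^*$ with probability $q_r$, where

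$$q_r=\frac{z_{j,r}}{4d\eta}\quad(1\le r\le d),\qquad q_0=\frac12+\ell\delta-\frac{|z_j|^2}{8d\eta}-\sum_{r=1}^dq_rm_r .$$

This is feasible, because $\sum_{r\ge1}q_r\le\frac14$ and $\frac18\le q_0\le\frac34$. Under $h_{j'}(\cdot/D^*)$, the lottery has value

$$\frac12+\ell\delta+\frac{|z_{j'}|^2-|z_{j'}-z_j|^2}{8d\eta}.$$

So type $\iota$ values its own lottery at least $\delta2^\iota$ above every earlier lottery, and above receiving nothing. It therefore buys an option of index at least $\iota$. Its probability is at least $2^{-\iota-1}$, so each buyer pays at least $G/4$ in expectation. Hence $\mathrm{OPT}\ge nG/8\ge2n$.

Next, $\beta_i(\lambda D^*)\le2\max\{\lambda^b,\lambda^{b'}\}$, while the stock $\lambda D^*$ costs $\lambda nG/8$. Positive profit from posted prices requires $\lambda^{1-b'}<16/G$. Thus $\mathrm{POST}\le2n(16/G)^{b'/(1-b')}$, which gives the first claim.

Finally, let $W=2^{LN}$. A single type has positive surplus at size $\lambda D^*$ only if $\lambda\le W/n$. Hence $S_t(c)\le W(W/n)^{b/2}\le n^{-b/4}$, which gives the second claim. ∎

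### B.5. Proof of Theorem 3.4

*Proof.* Let $b'=b-\varepsilon'$ for a small $\varepsilon'>0$, and let $d=2k-1$. Consider the map

$$(\sigma_1,y_1,\dots,\sigma_k,y_k)\mapsto\Big(\sum_j\sigma_jy_j^r\Big)_{r=0}^{2k-1}.$$

Its Jacobian is invertible when all $\sigma_j>0$ and the $y_j$ are distinct. Indeed, a vector orthogonal to all its columns is the coefficient vector of a polynomial of degree below $2k$ with $k$ double roots.

Apply the inverse function theorem at such a point with $\sum_j\sigma_j=1$ and $y_j\in(2^{-b},2^{-b'})$. We obtain a cube $m+[0,\eta]^d$, independent of $n$, in which every point equals $(h(2^{-r}))_{r=1}^d$ for some sum $h$ of $k$ power laws with $h(1)=1$ and exponents in $[b',b]$.

Take a grid of $N=J^d$ points with spacing $\eta/J$ in this cube. Put $\delta=\eta/(8dJ^2)$ and $L=J^2$, where $J$ is the largest integer with $J^{d+2}\le\frac b8\log_2n$. Then $G=\eta J^d/(8d)$ has order $(\log n)^{\kappa(2k)}$. For large $n$, Lemma B.6 gives

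$$\mathrm{POST}+\mathrm{SA}\le C_{\varepsilon'}(\log n)^{-\kappa(2k)/(1-b')}\,\mathrm{OPT}. \tag{6}$$

Apply Lemma B.5 with $b'$ in place of $a$, and then Lemma B.1. Every $s$-size mechanism earns at most

$$C_{\varepsilon'}(\log n)^{p\kappa(s)+4p^3\varepsilon'}(\mathrm{POST}+\mathrm{SA}).$$

By Lemma 3.1, the same bound holds for commissions. Combine it with (6) and take $\varepsilon'$ small enough. ∎

## C. Missing Proofs in Section 4

By Lemmas B.1 and 3.1, Theorems 4.1 and 4.3 follow once we show $\rho_i\le C\beta_i$ for the mechanisms in question.

### C.1. Proof of Theorem 4.1

*Proof.* Condition on $Y_i=t_{-i}$ and use the conventions for conditional rules in Appendix B.4. The rule $(X,\tau)$ is deterministic and truthful. Put $\hat X=\max\{1,2X(t^*)\}$. By (1), $\mathbb E\hat X^\gamma\le5$.

**Types with $X(t)\le\hat X$.** Let $\varphi(x)=(x^a+x^b)/a$. The function $x\mapsto V_t(x\bar D)/w(t)$ is a convex combination of powers $x^\alpha$, so its derivative is at most $\varphi'$.

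Apply Lemma B.2 to these types with $\omega=w$. We have $\delta_j\le\varphi(X(t^j))$. For classes $l<j$ of equal parity, we also have $X(t^l)<X(t^j)$ and

$$\delta_j\le\varphi(X(t^j))-\varphi(X(t^l)).$$

So every finite sum of the $\delta_j$ over one parity is at most $\varphi(\hat X)$. These types contribute at most $16\beta_i\varphi(\hat X)\le32\beta_i\hat X^\gamma/a$, which has mean at most $160\beta_i/a$.

**Types with $X(t)>\hat X$.** Type $t^*$ receives less than half of such a type's size and does not prefer its option. With $\nu=(1-2^{-a})/2$, this gives

$$\tau(t)\ge(1-2^{-a})\,V_{t^*}(X(t)\bar D)\ge\nu w^*.$$

Individual rationality gives $\tau(t)\le w(t)X(t)^b\le w(t)X(t)$. Hence $X(t)\ge\nu w^*/w(t)$. With $\epsilon=\gamma-b$, it follows that

$$\tau(t)\le w(t)X(t)^\gamma\Big(\frac{w(t)}{\nu w^*}\Big)^\epsilon .$$

Over $t_{-i}$, the mean of $X(t)^\gamma$ is at most $2$. Moreover,

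$$\mathbb E[w^{1+\epsilon}\mathbf 1_{E_i}]\le\int_0^{w^*}(1+\epsilon)u^\epsilon\,\frac{\beta_i}u\,du=(1+1/\epsilon)\,\beta_i\,(w^*)^\epsilon .$$

So these types also contribute at most $C\beta_i$. ∎

### C.2. Proof of Theorem 4.2

*Proof.* Note that $\mathrm{DET}\ge\max\{\mathrm{POST},\mathrm{COMM}\}$. By Theorem 4.1 and Lemma 3.1, $\mathrm{DET}=\Theta(\mathrm{POST}+\mathrm{SA})$.

**Upper bound for $k=1$.** Take any mechanism. For $t\in E_i$, put $f_t(\alpha)=\mathbb E(x_i(t)/\bar D)^\alpha$. By (1) and the definition of $H$,

$$|f_t|,\ |f_t'|,\ |f_t''|\le3H\quad\text{on }[a,b]. \tag{7}$$

Let $\eta=1/\ln K$, so that $\eta K\ge\sqrt K$. For $j\ge0$, let $E_{ij}$ consist of the types in $E_i$ with $b-(j+1)\eta<\alpha\le b-j\eta$. Put $\beta_{ij}=\sup_uu\Pr[t_i\in E_{ij},\ w(t_i)\ge u]$. Lemma B.3 with $d=1$ and $\omega=w$ gives a constant $C_1\ge1$ with

$$\rho_i\le C_1(\eta K)^{1/3}\sum_j\beta_{ij}.$$

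Define $G=C_1(\eta K)^{1/3}/(1-e^{-1/6})$ and $\lambda=(2G)^{-p}$. Then $\lambda\le K^{-1/6}$, so $\lambda^\eta\le e^{-1/6}$.

On $E_{ij}$ we have $V_t(\lambda\bar D)\ge\lambda^{b-j\eta}w(t)$. Hence $\beta_{ij}\le\lambda^{j\eta-b}\beta_i(\lambda\bar D)$. Summing the geometric series gives

$$\rho_i\le G\lambda^{-b}\beta_i(\lambda\bar D)=\frac{\beta_i(\lambda\bar D)}{2\lambda}.$$

By (2), $\mathrm{Prof}\le\mathrm{POST}/(2\lambda)+C_0\,\mathrm{SA}$. The upper bound follows, because $1/\lambda=O\big((K/\ln K)^{p/3}\big)$.

**Lower bound for $k=1$.** Let $J$ be the largest integer with $\lceil\ln J\rceil J^3\le\frac b8\log_2n$. Then $J=\Theta\big((\log n/\log\log n)^{1/3}\big)$. Put

$$M=\lceil\ln J\rceil,\qquad\eta=\frac1M,\qquad b'=b-\eta,\qquad\alpha_j=b'+\frac j{MJ}\quad(0\le j<J).$$

The numbers $2^{-\alpha_j}$ lie in $2^{-b}+[0,\eta]$ and are at least $1/(3MJ)$ apart. For large $n$, Lemma B.6 applies with

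$$h_j(x)=x^{\alpha_j},\quad d=1,\quad N=J,\quad\delta=\frac1{72MJ^2},\quad L=MJ^2,\quad G=\frac J{72}.$$

We have $1/(1-b')\ge p-p^2\eta$ and $J^\eta\le e$. Therefore $\mathrm{OPT}/(\mathrm{POST}+\mathrm{SA})=\Omega(J^p)$.

Choose $D^*=2^{MJ}$. Then type $J\ell+j$ has valuation $2^{J\ell}(D^*)^{-b'}x^{\alpha_j}$, and its probability is proportional to $2^{-J\ell}2^{-j}$. The coefficient depends only on $\ell$ and the exponent only on $j$, so they are independent.

**General $k$.** The lower bound follows from (6), since $\varepsilon'$ is arbitrary. For the upper bound, apply Proposition 2.1 to a stock menu. Lemma B.4 with $s=2k$ and $\Lambda=3$, followed by Lemma B.1, gives

$$\mathrm{MENU}\le CK^{p\kappa(2k)}(\mathrm{POST}+\mathrm{SA}).$$

Theorem 3.3 extends this bound to $\mathrm{OPT}$. ∎

### C.3. Proof of Theorem 4.3

*Proof.* Take any mechanism. Let $f_t$ be as in (7), put $\Lambda=3H$, and define

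$$g(u,\alpha)=\max\Big\{0,\ \sup_{t\in E_i}\Big(f_t(\alpha)-\frac{T_i(t)}{2u}\Big)\Big\},\qquad u>0.$$

This function takes values in $[0,\Lambda]$, is $\Lambda$-Lipschitz in $\alpha$, and is non-decreasing in $u$. It is continuous in $u$, because it is convex in $1/u$.

Let $t\in E_i$ have exponent $\alpha$, and write $w=w(t)$. Truthfulness gives $g(w/2,\alpha)=f_t(\alpha)-T_i(t)/w$. By definition, $g(w,\alpha)\ge f_t(\alpha)-T_i(t)/(2w)$. Hence

$$T_i(t)\le2w\big(g(w,\alpha)-g(w/2,\alpha)\big)\le4\int_0^wu\,g(du,\alpha).$$

With $R_\alpha(u)=u\Pr[w(t_i)\ge u\mid\alpha_i=\alpha]$, we obtain

$$\rho_i\le4\,\mathbb E_\alpha\int_0^\infty R_\alpha(u)\,g(du,\alpha). \tag{8}$$

Note that $\mathbb E_\alpha R_\alpha(u)\le\beta_i$ for every $u$. By hypothesis, $R_\alpha$ is single-peaked with peak $\pi(\alpha)=u^*e^{(\mu_i+\ln\bar D)\alpha}$. If $\pi$ is constant, then (8) gives $\rho_i\le4\Lambda\beta_i$.

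Otherwise $\pi$ is strictly monotone. Let $A(u)$ be its inverse, extended by constants to a continuous monotone map from $(0,\infty)$ onto $[a,b]$. Put

$$\psi(u)=g(u,A(u))\pm\Lambda A(u),$$

with the plus sign exactly when $A$ is non-decreasing. If $u_1<u_2$ and $\alpha$ lies between $A(u_1)$ and $A(u_2)$, the Lipschitz bound gives

$$0\le g(u_2,\alpha)-g(u_1,\alpha)\le\psi(u_2)-\psi(u_1). \tag{9}$$

Thus $\psi$ is continuous and non-decreasing, and its total increase is at most $2\Lambda$.

Every nonempty superlevel set of $R_\alpha$ is an interval containing $\pi(\alpha)$. By (9), its measure under $g(du,\alpha)$ is at most its measure under $d\psi$. Integrating over the levels and using (8), we conclude that

$$\rho_i\le4\int_0^\infty\mathbb E_\alpha R_\alpha(u)\,d\psi(u)\le8\Lambda\beta_i .\qquad∎$$
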